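\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{On Removing Coupling Constraints by Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Henke, Lefebvre, Schmidt, and Th\"urauf state that the coupling
  constraints of a solvable linear bilevel problem can be penalized
  exactly with a parameter of polynomial size.
  Sugishita and Carvalho observed that this fails if the penalized
  problem is unbounded, and they proved a corrected version.
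  We give a short proof whose only tool is Cramer's rule.
  It shows that one explicit parameter is exact unless the penalized
  problem is unbounded for all parameters, so it establishes the
  original statement for every instance for which it is true.
  Moreover, one redundant constraint eliminates the exception.
  Hence, every solvable linear bilevel problem can be freed of its
  coupling constraints in polynomial time while its entire set of
  optimal solutions is preserved.
\end{abstract}

\keywords{Bilevel optimization, Coupling constraints, Exact penalization}
\subjclass[2020]{90Cxx}

\maketitle

\section{Introduction}
\label{sec:introduction}

Many results in bilevel optimization require that the leader's
constraints do not involve the follower's variables.
It is therefore useful to know when, and why, such coupling
constraints can be removed.
We study this for the optimistic linear bilevel problem
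\begin{equation}
  \label{eq:original}
  \min_{x \in X,\, y} \quad c^\top x + d^\top y
  \quad \st \quad Ax + By \geq a, \ y \in S(x),
\end{equation}
in which $Ax + By \geq a$ are the coupling constraints and $S(x)$
consists of the minimizers of
\begin{equation}
  \label{eq:follower}
  \min_{y} \quad f^\top y \quad \st \quad Cx + Dy \geq b.
\end{equation}
Our standing assumptions are those of \citet{Henke2025}: $X$ is a
polyhedron, all data are rational, and Problem~\eqref{eq:original} has
an optimal solution.
No polyhedron is required to be bounded or to have a vertex.

\citet{Henke2025} hand the coupling constraints to the follower and
relax them by a new variable~$\varepsilon$.
With $e$ denoting the all-ones vector, let $\tilde{S}(x)$ consist of
the minimizers of
\begin{equation}
  \label{eq:new-follower}
  \min_{y,\, \varepsilon} \quad f^\top y \quad \st \quad
  Ax + By + \varepsilon e \geq a, \ Cx + Dy \geq b, \
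  \varepsilon \geq 0.
\end{equation}
The leader then pays for~$\varepsilon$ in the penalized problem
\begin{equation}
  \label{eq:penalized}
  \min_{x,\, y,\, \varepsilon} \quad
  c^\top x + d^\top y + \kappa \varepsilon
  \quad \st \quad x \in X, \ (y, \varepsilon) \in \tilde{S}(x),
\end{equation}
which has no coupling constraints.
Every feasible~$y$ of~\eqref{eq:follower} becomes feasible
for~\eqref{eq:new-follower} if $\varepsilon$ is large enough, so a
feasible point of~\eqref{eq:new-follower} is optimal if and only if
$y \in S(x)$.
Thus, $(x,y)$ is feasible for~\eqref{eq:original} if and only if
$(x,y,0)$ is feasible for~\eqref{eq:penalized}.
In other words, Problem~\eqref{eq:original} is
Problem~\eqref{eq:penalized} with the additional
constraint~$\varepsilon = 0$.

We call $\kappa$ \emph{exact} if the optimal solutions
of~\eqref{eq:penalized} are precisely the points $(x,y,0)$ for which
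$(x,y)$ is optimal for~\eqref{eq:original}.
The main result of \citet[Theorem~2.2 and Corollary~2.3]{Henke2025}
asserts that there is an exact $\kappa > 0$ whose encoding length is
polynomial in that of the data.
We first review the scope of this assertion and then its known proofs.

\subsection{Unboundedness of the Penalized Problem}
\label{sec:example}

Read literally, the assertion is false.
This is shown by the following instance of
\citet[Remark~1]{Sugishita2025}, in which $X = \R$:
\begin{equation}
  \label{eq:example}
  \min_{x,\, y} \quad x \quad \st \quad y \geq 0, \
  y \in \operatorname*{arg\,min}_{\bar{y}}
  \{\bar{y} : \bar{y} \geq -1, \ \bar{y} \geq x\}.
\end{equation}
The follower replies with $y = \max\{-1, x\}$, so $(0,0)$ is the
unique optimal solution.
However, $(x,-1,1)$ is feasible for the penalized problem for all
$x \leq -1$ and has the objective value $x + \kappa$.
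Hence, the penalized problem is unbounded for every~$\kappa$, and no
parameter of any size is exact.

\subsection{Known Proofs}
\label{sec:known-proofs}

\citet{Henke2025} turn the follower's KKT conditions into a
mixed-integer linear model by means of the big-$M$ values of
\citet{Buchheim2023}.
They then invoke the exact augmented Lagrangian duality of
\citet{Feizollahi2017} and the size bound of \citet{Gu2020}; see
\citet{Lefebvre2024} for computing penalty parameters of such models
in polynomial time.
As \citet{Sugishita2025} point out, the big-$M$ values need not stay
valid after the penalization, which explains
Example~\eqref{eq:example}.

The closest earlier work, and the simplest proof that we know of, is
Lemma~3 of \citet{Sugishita2025}.
It states that a parameter above a polynomial-sized threshold is exact
provided that \eqref{eq:penalized} is bounded for this parameter.
The proof uses linear programming duality to write the feasible sets
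of \eqref{eq:original} and~\eqref{eq:penalized} as finite unions of
polyhedra, and it deduces that both optimal values are attained.
A size bound for optimal solutions of linear programs, extended to
strict inequalities, then provides two points of small encoding
length: an optimal solution of~\eqref{eq:original} and a hypothetical
optimal solution of~\eqref{eq:penalized} with $\varepsilon > 0$.
Comparing them gives a contradiction because a positive number of
small encoding length cannot be too close to zero.

\subsection{Research Question}
\label{sec:research-question}

This leaves two questions.
\begin{enumerate}
\item[(i)] How much of this machinery does the result need?
\item[(ii)] Can coupling constraints be removed under the original
  assumption of solvability alone?
\end{enumerate}
Our answer to~(i) is that Cramer's rule suffices.
We keep the idea that $\varepsilon$ cannot be positive and tiny, in
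the form that a positive integer is at least one.
We need no duality or KKT conditions, no decomposition into polyhedra,
no existence theorem for optimal solutions, and no size bound for
linear programs.
The resulting theorem is also sharper, since it only asks
for~\eqref{eq:penalized} to be bounded for \emph{some} parameter,
however large.
The same argument gives a positive answer to~(ii), which, as far as we
know, is new.

\section{Exact Penalization by Cramer's Rule}
\label{sec:proof}

We write $z = (x,y,\varepsilon)$, $z' = (x',y',\varepsilon')$, and
$F(z) = c^\top x + d^\top y$.
Let $R$ be the feasible set of~\eqref{eq:penalized} and let
$R_0 = \{z \in R : \varepsilon = 0\}$.
The optimal value of~\eqref{eq:original} is then
$v = \min \{F(z) : z \in R_0\}$.

We collect the inequalities that describe~$X$ and those
of~\eqref{eq:new-follower} in one system $Gz \geq h$, and we clear
denominators row by row so that $G$ and~$h$ are integral.
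Suppose that the matrix
\begin{equation*}
  M = \begin{pmatrix} G & -h \\ 0 & 1 \end{pmatrix}
\end{equation*}
has $k$ columns and that $U$ is the largest absolute value of its
entries. We set
\begin{equation}
  \label{eq:constants}
  \Delta = (kU)^k, \qquad
  L = (\norm{c}_1 + \norm{d}_1) \Delta, \qquad
  \kappa_0 = L (\Delta + 1).
\end{equation}
These numbers have polynomial size and can be computed in polynomial
time.
By the Leibniz formula, no subdeterminant of~$M$ exceeds~$\Delta$ in
absolute value.
Moreover, $|F(z)| \leq L$ holds whenever
$\norm{z}_\infty \leq \Delta$.

Cramer's rule enters through the following fact.
\begin{enumerate}
\item[(C)] \emph{The kernel of any set of rows of~$M$ is spanned by
    integer vectors~$u$ with $\norm{u}_\infty \leq \Delta$.}
\end{enumerate}
Indeed, let $Q$ be a largest nonsingular submatrix of these rows.
The entries of a kernel vector outside the columns of~$Q$ can be
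chosen freely and determine the others.
If we set one of them to $\det Q$ and the rest to zero, the entries in
the columns of~$Q$ are subdeterminants of~$M$ up to sign.
(For rank zero, take the unit vectors.)

Our first lemma contains all that we need to know about the follower.
It is a form of the classic fact that $R$ is a union of faces; see,
e.g., \citet{Benson1989} and \citet{Bard1998}.

\begin{lemma}
  \label{lem:active}
  Let $z \in R$ and $Gz' \geq h$.
  If every inequality that is active at~$z$ is also active at~$z'$,
  then $z' \in R$.
\end{lemma}
\begin{proof}
  Otherwise, the follower can improve on~$z'$, i.e.,
  $G(z' + r) \geq h$ holds for a step~$r$ that leaves $x$ unchanged
  and decreases~$f^\top y$.
  Every row~$i$ that is active at~$z$ is active at~$z'$ and thus
  satisfies $G_i r \geq 0$.
  Hence, $G(z + sr) \geq h$ for small $s > 0$.
  So the follower can improve on~$z$ as well, which contradicts
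  $z \in R$.
\end{proof}

The second lemma says that if a linear inequality is violated on~$R$,
then a small integer vector witnesses this.
It rests on the textbook argument by which cones have small integer
generators \citep{Schrijver1986}, which we give in full.

\begin{lemma}
  \label{lem:witness}
  Let $z \in R$ and let $\psi \colon \R^k \to \R$ be linear with
  $\psi(z,1) < 0$.
  Then there is $(z',t') \in \Z^k$ with
  $\norm{(z',t')}_\infty \leq \Delta$ and $\psi(z',t') < 0$ such that
  \begin{enumerate}
  \item[(i)] $\varepsilon' \geq 0$, with equality if
    $\varepsilon = 0$, and
  \item[(ii)] either $t' \geq 1$ and $z'/t' \in R$, or $t' = 0$ and
    $z + sz' \in R$ for all $s \geq 0$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $K$ be the set of all~$w$ that satisfy $Mw \geq 0$, with
  equality in the rows that vanish at~$(z,1)$.
  Among the points $w \in K$ with $\psi(w) < 0$, of which $(z,1)$ is
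  one, choose one whose set~$I$ of vanishing rows is largest.
  Since $\psi(w) \neq 0$, Fact~(C) gives, after a possible change of
  sign, an integer vector $u = (z',t')$ with $M_I u = 0$,
  $\norm{u}_\infty \leq \Delta$, and $\psi(u) < 0$.
  On the segment from~$w$ to~$u$, the function~$\psi$ is negative and
  the rows in~$I$ vanish.
  The other rows stay positive, because the first point at which one
  of them vanishes would contradict the choice of~$w$.
  Hence, $u \in K$.

  This gives~(i) because $\varepsilon \geq 0$ is one of the rows.
  It also gives $t' \geq 0$ and $Gz' \geq t'h$, with equality in the
  rows that are active at~$z$.
  So Lemma~\ref{lem:active} applies to $z'/t'$ if $t' \geq 1$ and to
  $z + sz'$ if $t' = 0$, which is~(ii).
\end{proof}

\begin{theorem}
  \label{thm:main}
  Either Problem~\eqref{eq:penalized} is unbounded for
  every~$\kappa$, or every $\kappa > \kappa_0$ is exact.
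  In particular, if there is an exact parameter at all, then the
  polynomial-sized parameter $\kappa_0 + 1$ is exact.
\end{theorem}

Instead of analyzing optimal solutions of~\eqref{eq:penalized}, we
show that a single linear inequality is valid on~$R$.
An integer witness against it cannot afford $\varepsilon' \geq 1$.
It thus has $\varepsilon' = 0$, and then the penalty plays no role.

\begin{proof}
  Lemma~\ref{lem:witness}, applied to a point of~$R_0$ and
  $\psi(z,t) = -t$, yields $t' \geq 1$ and $z'/t' \in R_0$.
  Hence, $v \leq F(z')/t' \leq L$.

  Now suppose that \eqref{eq:penalized} is bounded for some parameter.
  We claim that
  \begin{equation}
    \label{eq:valid}
    F(z) + \kappa_0 \varepsilon \geq v
    \quad \text{for all } z \in R.
  \end{equation}
  If some $z \in R$ violates this, we apply Lemma~\ref{lem:witness}
  with $\psi(z,t) = F(z) + \kappa_0 \varepsilon - vt$ and obtain an
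  integer vector $(z',t')$ with
  \begin{equation*}
    \kappa_0 \varepsilon' < vt' - F(z') \leq L\Delta + L = \kappa_0.
  \end{equation*}
  As $\varepsilon'$ is a nonnegative integer, we get
  $\varepsilon' = 0$ and $F(z') < vt'$.
  If $t' \geq 1$, then $z'/t'$ is a point of~$R_0$ with a value less
  than~$v$, which is impossible.
  If $t' = 0$, then $F$ tends to~$-\infty$ along the ray $z + sz'$
  in~$R$ while $\varepsilon$ stays constant.
  Then \eqref{eq:penalized} is unbounded for every parameter, contrary
  to our assumption.
  This proves~\eqref{eq:valid}.

  For $\kappa > \kappa_0$ and $z \in R$, we conclude that
  $F(z) + \kappa\varepsilon \geq v + (\kappa - \kappa_0)\varepsilon$.
  Thus, the objective value of~$z$ in~\eqref{eq:penalized} is at
  least~$v$, and it equals~$v$ if and only if $\varepsilon = 0$ and
  $F(z) = v$.
  Such points exist, so $\kappa$ is exact.
\end{proof}

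The first alternative of the theorem arises only if $F$ can tend
to~$-\infty$ while $\varepsilon$ stays constant.
One more coupling constraint prevents this.

\begin{corollary}
  \label{cor:all}
  Appending $c^\top x + d^\top y \geq -L$ to the coupling constraints
  does not change the feasible set of Problem~\eqref{eq:original}.
  For the extended instance, every~$\kappa$ above its
  threshold~$\kappa_0$ from~\eqref{eq:constants} is exact.
  Hence, for every solvable Problem~\eqref{eq:original}, one can
  construct in polynomial time a linear bilevel problem without
  coupling constraints that has the same optimal value and whose
  optimal solutions are precisely the points $(x,y,0)$ for which
  $(x,y)$ is optimal for~\eqref{eq:original}.
\end{corollary}
\begin{proof}
  Suppose that $F(z) < -L$ for some $z \in R_0$.
  Lemma~\ref{lem:witness} with $\psi(z,t) = F(z) + Lt$ gives
  $\varepsilon' = 0$ and $Lt' < -F(z') \leq L$.
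  So $t' = 0$ and $F(z') < 0$.
  Then $F$ is unbounded below on the ray $z + sz'$ in~$R_0$, which
  contradicts the solvability of~\eqref{eq:original}.
  Thus, the new constraint is redundant.

  The extended instance has polynomial size, and its lower-level
  problem~\eqref{eq:new-follower} contains the inequality
  $F(z) + \varepsilon \geq -L$.
  Its penalized problem is therefore bounded for $\kappa = 1$, and
  Theorem~\ref{thm:main} yields the remaining claims.
\end{proof}

\begin{remark}
  \begin{enumerate}
  \item[(a)] Any rational lower bound on~$v$ of polynomial size can
    take the place of~$-L$.
    In Example~\eqref{eq:example}, the bound~$0$ gives the follower
    the additional inequality $x + \varepsilon \geq 0$.
    Then $x + \kappa\varepsilon \geq (\kappa - 1)\varepsilon$, and
    every $\kappa > 1$ is exact.
    Bounding the variables instead would not prove
    Corollary~\ref{cor:all}, because a box cuts off optimal solutions
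    whenever these form an unbounded set.
  \item[(b)] \citet{Sugishita2025} also allow the leader to keep some
    coupling constraints and the follower to have the bound
    $\varepsilon \leq 1$.
    Our proof that penalizing~$\varepsilon$ is equivalent to imposing
    $\varepsilon = 0$ covers these variants.
    One includes the additional rows in $Gz \geq h$ and argues in
    Lemma~\ref{lem:active} with the follower's rows only.
  \item[(c)] Working with integer vectors that are bounded by
    subdeterminants is a standard device in sensitivity analysis; see
    \citet{Cook1986}.
    \citet[Section~3.3]{Sugishita2025} use it for a different purpose,
    namely to aggregate the objectives of a lexicographic linear
    program.
    Here, it is applied to the homogenized system $Mw \geq 0$, so that
    points and unbounded directions of the nonconvex set~$R$ are
    handled in one step.
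  \end{enumerate}
\end{remark}

\section{Discussion}
\label{sec:discussion}

Coupling constraints can be penalized exactly for two elementary
reasons.
The follower's optimality is preserved if further inequalities become
active, and a violated linear inequality has a small integer witness.
Together, they give an explicit parameter for the reformulation of
\citet{Henke2025} in every case in which this reformulation can be
exact.
With one redundant constraint, they also restore the conclusion of
that paper under its original assumptions: on the level of optimal
solutions, solvable linear bilevel problems do not need coupling
constraints.

Some assumption on the instance has to remain, since
\citet{Sugishita2026} show that no polynomial-time removal of coupling
constraints preserves feasibility in general unless
$\mathrm{P} = \mathrm{NP}$.
Finally, $\kappa_0$ is a worst-case value that is far too large for
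numerical work.
The proofs remain valid for any $\Delta \geq 1$ that bounds the
subdeterminants of~$M$ in absolute value, which gives smaller
parameters for structured instances.

\end{document}
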